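# Welfare Theorems and Computational Limits for Spectrum Markets with Reciprocal Cross-Talk

Claude

*Autonomous unpublished manuscript*

***Abstract*— Xie, Armbruster and Ye [1] showed how to compute the competitive equilibrium (CE) of a spectrum market with one price per channel. But they did not determine how close a market comes to the best total data rate. We answer this question for reciprocal cross-talk of any strength, under a mask on the total power in each channel. Suppose that the cross-talk matrices have eigenvalues at least $1-\theta$ and that rates saturate at SINR $S$, and let $L=\log(1+S)/\log(1+1/\theta)$. We give a variant of the market whose equilibria are exactly the solutions of a convex program. Every CE is within a factor $1+L$ of the optimal weighted sum rate, for weights that the budgets control, and is exactly optimal if $\theta(S+2)\le1$. Unless P = NP, no polynomial-time algorithm does much better. For all fixed rational $\theta$ and $S$, there is no approximation scheme if $\theta(S+2)>1$, and no $L/64$-approximation if $L>64$. For the unmodified market, with equal noise and symmetric positive semidefinite cross-talk, every CE is Pareto optimal for mean squared error, and the worst-case loss in rate is exactly the factor $(1+1/S)\log(1+S)$, where $S$ is the largest mask-to-noise ratio.**

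***Index Terms*—Dynamic spectrum management (DSM), competitive equilibrium, welfare theorems, sum-rate maximization, hardness of approximation**

## I. Introduction

Dynamic spectrum management (DSM) allocates power to users who share channels and interfere with each other. Its aim is to maximize a sum of their data rates, which is NP-hard [4], [5]. Ye [2] proposed to let a market make the allocation, with one price per channel. Xie, Armbruster and Ye [1] reduced its competitive equilibrium (CE) to a linear complementarity problem and gave conditions under which tâtonnement finds it. The reason for using the market is efficiency, but the evidence for its efficiency consists of examples and simulations [1]–[3]. The classical welfare theorems do not apply, because each channel carries an externality for every pair of users and has only one price.

Other approaches give guarantees of limited scope. Interference pricing [6] and polite water-filling [7] seek stationary points, which can be far from optimal (see Section V). The problem is known to be convex when certain inverse matrices have a prescribed sign pattern [8], [9]. When the gains come from distances in a metric space, [10] gives an approximation whose ratio is logarithmic in the number of users. In economics, [11] proves welfare theorems for network externalities that are regular or have the same structure for all goods.

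This paper treats all reciprocal channels and makes three contributions. First, we give a market with one price per channel whose equilibria solve a convex program, and we bound the loss in rate at every equilibrium. The bound depends only on the smallest eigenvalue of the cross-talk matrices and on the rate cap. Secondly, we identify what the market of [1] optimizes on positive semidefinite channels with equal noise, and we find its exact worst-case loss. Lastly, we prove matching hardness results. In terms of these two parameters, the market is exactly optimal up to the point where DSM becomes NP-hard. Beyond that point, its guarantee is within an absolute constant of the best possible in polynomial time, unless P = NP.

Several ingredients come from earlier work. Convexity of feasible regions for positive semidefinite gain matrices is studied in [12]. Shifting a matrix by its least eigenvalue underlies the convex bounds on the stability number in [13]. For one channel, part 1 of Corollary 3 is a form of the maximum diversity theorem of Leinster and Meckes [14]. Our tariff is the reciprocal case of the reverse-link penalty in [7], and passing to a concave envelope is the ironing of [15]. One of our reductions uses the long-code method of [16], [17].

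Section II formulates the problem and the market. Section III gives the welfare theorems, and Section IV the hardness results. Section V has examples and Section VI concludes. The longer proofs are in the appendix.

Vectors and matrices are bold, and $\ge$ between them is elementwise. We write $\boldsymbol X\succeq0$ for positive semidefiniteness, $\rho(\boldsymbol X)$ for the spectral radius, and $(x)^+=\max\{x,0\}$. Logarithms are natural, and $[R]=\{1,\dots,R\}$.

## II. Problem Formulation

There are $n$ users and $m$ channels. User $i$ puts power $x_{ij}\ge0$ on channel $j$. An allocation is *feasible* if it obeys the masks $\sum_i x_{ij}\le c_j$, where $c_j>0$. With noise levels $\sigma_{ij}>0$ and cross-talk coefficients $a^j_{ik}\ge0$, the interference plus noise and the signal to interference plus noise ratio (SINR) are

$$N_{ij}=\sigma_{ij}+\sum_{k\ne i}a^j_{ik}x_{kj},\qquad \gamma_{ij}=x_{ij}/N_{ij}.$$

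The rate of user $i$ is

$$u_i(\boldsymbol x)=\sum_j\log\bigl(1+\min\{\gamma_{ij},S\}\bigr).\tag{1}$$

A limit of $b$ bits per symbol corresponds to $S=2^b-1$. If $S\ge\max_{ij}c_j/\sigma_{ij}$, the cap is void and (1) is the Shannon utility of [1]. For weights $\boldsymbol\lambda>0$, let $\mathrm{OPT}(\boldsymbol\lambda)$ be the maximum of $\sum_i\lambda_iu_i$ over feasible allocations.

Let $\boldsymbol A_j$ have ones on the diagonal and entries $a^j_{ik}$ elsewhere. For $\theta>0$, we call the system *$\theta$-reciprocal* if every channel satisfies two conditions:

1) reciprocity: $a^j_{ik}/\sigma_{ij}=a^j_{ki}/\sigma_{kj}$ for all $i\ne k$;
2) eigenvalue condition: all eigenvalues of $\boldsymbol A_j$ are at least $1-\theta$.

Condition 1 holds under the symmetry and equal noise assumptions of [1]. It makes the eigenvalues real, so condition 2 then holds for some $\theta$. One may always take $\theta$ to be any positive upper bound on the sums $\sum_{k\ne i}a^j_{ik}$, but much smaller values often work. If all coefficients equal $a$, then $\theta=a$ works for any number of users. If $a_{ik}=(1+d_{ik}^2)^{-\alpha/2}$ for Euclidean distances $d_{ik}$ and $\alpha>0$, then $\theta=1$ works at any density, because this kernel is a mixture of Gaussian kernels.

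We measure a user's consumption of a channel by her *load*

$$e_{ij}=\frac{\gamma_{ij}}{1+\theta\gamma_{ij}}=\frac{x_{ij}}{N_{ij}+\theta x_{ij}}.$$

The cap corresponds to the load $\bar e=S/(1+\theta S)$. On $[0,\bar e]$, the rate as a function of the load is

$$h(e)=\log\bigl(1+(1-\theta)e\bigr)-\log(1-\theta e).$$

Since $h'(e)=(1+\theta\gamma)^2/(1+\gamma)$,

$$h''(e)\ \text{ has the sign of }\ \theta(\gamma+2)-1.\tag{2}$$

Let $g$ be the least concave majorant of $h$ on $[0,\bar e]$. By (2), $g$ equals $h$ on an initial interval, possibly a single point, and is affine afterwards. Its derivative is continuous and positive.

The manager announces $\theta$, $S$, and a price $p_j\ge0$ for each channel. A user pays that price multiplied by her own noise rise $N_{ij}/\sigma_{ij}$, which she can measure. Given her budget $w_i$ and the other users' powers, she solves the convex problem

$$\max_{\boldsymbol x_i}\ \sum_j g(e_{ij})\quad\text{s.t.}\quad\sum_jp_j\frac{N_{ij}}{\sigma_{ij}}x_{ij}\le w_i,\quad 0\le x_{ij}\le SN_{ij}.\tag{3}$$

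As in [1], the money is fictitious. The objective is the user's true rate when $\theta(S+2)\le1$, and is otherwise prescribed by the protocol. A *CE* consists of prices and a feasible allocation such that every user solves (3) and every channel with a positive price meets its mask.

We say that a CE *has weights* $\boldsymbol\lambda>0$ if each $x_{ij}$ maximizes

$$\lambda_ig(e_{ij})-p_j\frac{N_{ij}}{\sigma_{ij}}x_{ij}\quad\text{over }[0,SN_{ij}].\tag{4}$$

Every CE with positive budgets has weights: take $1/\lambda_i$ to be the multiplier of the budget constraint. If that multiplier is zero, the user is at the cap on all channels, and any large $\lambda_i$ works. Conversely, a maximizer of (4) solves (3) when the budget equals its cost.

For $\theta=1$, the function $g$ is linear, say $g(e)=\kappa e$. With equal noise $\sigma_{ij}=\sigma_j$ and a slack cap, (4) then gives

$$x_{ij}=\left(\frac{\nu_i}{\tilde p_j}-N_{ij}\right)^+,\qquad\nu_i=\sqrt{\kappa\lambda_i},\quad\tilde p_j=\sqrt{p_j/\sigma_j}.\tag{5}$$

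This is the water-filling rule of [1], with prices $\tilde p_j$. So that market is the case $\theta=1$, with prices and budgets relabeled.

## III. CE as Convex Program

Fix a channel and drop the index $j$. Define

$$\boldsymbol G=\operatorname{diag}(\sigma_i)^{-1}\bigl(\boldsymbol A-(1-\theta)\boldsymbol I\bigr),\qquad\boldsymbol M=\boldsymbol G+\tfrac1c\boldsymbol 1\boldsymbol 1^\top,\qquad\boldsymbol E=\operatorname{diag}(\sigma_ie_i).$$

The matrix $\boldsymbol G$ has nonnegative entries. Conditions 1 and 2 say exactly that it is symmetric and positive semidefinite. Put $\boldsymbol t=\boldsymbol 1+\boldsymbol G\boldsymbol x$, so that $t_i=(N_i+\theta x_i)/\sigma_i$. Then $\boldsymbol x$ has loads $\boldsymbol e$ if and only if $\boldsymbol x=\boldsymbol E\boldsymbol t$.

*Lemma 1:* On a $\theta$-reciprocal channel, $\boldsymbol e\ge0$ is the load vector of a feasible allocation if and only if $\boldsymbol M-\boldsymbol M\boldsymbol E\boldsymbol M\succeq0$. This allocation is unique. Its total power is a smooth function of the loads, and

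$$\frac{\partial(\boldsymbol 1^\top\boldsymbol x)}{\partial e_i}=\sigma_it_i^2.\tag{6}$$

*Proof:* The matrix inequality is equivalent to $\boldsymbol M^{1/2}\boldsymbol E\boldsymbol M^{1/2}\preceq\boldsymbol I$, and hence to $\rho(\boldsymbol M\boldsymbol E)\le1$. If $\boldsymbol x$ is feasible, then $\boldsymbol M\boldsymbol E\boldsymbol t=\boldsymbol M\boldsymbol x\le\boldsymbol t$ with $\boldsymbol t>0$, so $\rho(\boldsymbol M\boldsymbol E)\le1$.

Conversely, suppose $\rho(\boldsymbol E\boldsymbol M)\le1$. Let $\boldsymbol y\ge0$ be a Perron vector of $\boldsymbol E\boldsymbol M$ with $\boldsymbol 1^\top\boldsymbol y=c$. Then $\boldsymbol E(\boldsymbol 1+\boldsymbol G\boldsymbol y)=\boldsymbol E\boldsymbol M\boldsymbol y\le\boldsymbol y$. The iteration $\boldsymbol x\leftarrow\boldsymbol E(\boldsymbol 1+\boldsymbol G\boldsymbol x)$, started at zero, increases and stays below $\boldsymbol y$. Its limit is feasible and has loads $\boldsymbol e$.

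Finally, $\boldsymbol G\boldsymbol E\boldsymbol t=\boldsymbol t-\boldsymbol 1$ gives $\rho(\boldsymbol G\boldsymbol E)<1$. Hence $\boldsymbol x=(\boldsymbol I-\boldsymbol E\boldsymbol G)^{-1}\boldsymbol E\boldsymbol 1$ and $\boldsymbol t=(\boldsymbol I-\boldsymbol G\boldsymbol E)^{-1}\boldsymbol 1$. By the symmetry of $\boldsymbol G$,

$$\boldsymbol 1^\top d\boldsymbol x=\boldsymbol 1^\top(\boldsymbol I-\boldsymbol E\boldsymbol G)^{-1}(d\boldsymbol E)\boldsymbol t=\boldsymbol t^\top(d\boldsymbol E)\boldsymbol t.\qquad∎$$

Equation (6) is the reason one price suffices. The extra power that the whole network needs when one user raises her load can be read from her own receiver.

The lemma also shows that loads can be lowered without losing feasibility. So $\mathrm{OPT}(\boldsymbol\lambda)$ is attained with all SINRs at most $S$, and it is bounded above by the value of the convex program

$$\max\ \sum_{ij}\lambda_ig(e_{ij})\quad\text{s.t.}\quad\boldsymbol M_j-\boldsymbol M_j\boldsymbol E_j\boldsymbol M_j\succeq0\ \ \forall j,\qquad0\le e_{ij}\le\bar e\ \ \forall ij.\tag{7}$$

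There is also a decentralized adjustment process in continuous time. Assume that power control tracks the load targets instantly. Each user moves her targets according to

$$\dot e_{ij}=\lambda_ig'(e_{ij})-p_j\sigma_{ij}t_{ij}^2,\tag{8}$$

with the velocity replaced by zero when it points out of $[0,\bar e]$. The manager posts $p_j=0$ while the mask is slack, and otherwise a price $p_j\ge0$ that keeps the allocation feasible.

*Theorem 2:* Consider a $\theta$-reciprocal system and weights $\boldsymbol\lambda>0$. Let

$$\kappa=\sup_{0<e\le\bar e}\frac{g(e)}{h(e)},\qquad L=\frac{\log(1+S)}{\log(1+1/\theta)}.$$

1) An allocation belongs to a CE with weights $\boldsymbol\lambda$ if and only if its loads solve (7). In particular, such a CE exists for suitable nonnegative budgets.
2) Every such CE satisfies $\sum_i\lambda_iu_i\ge\mathrm{OPT}(\boldsymbol\lambda)/\kappa$, and $\kappa\le1+L$. Moreover, $\kappa=1$ if $\theta(S+2)\le1$, and $\kappa=(\theta+1/S)\log(1+S)$ if $\theta\ge1/2$.
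3) For rational data, a feasible allocation with $\sum_i\lambda_iu_i\ge\mathrm{OPT}(\boldsymbol\lambda)/\kappa-\epsilon$ can be computed in time polynomial in the input size and $\log(1/\epsilon)$.
4) From any feasible point of (7), the process (8) has a unique absolutely continuous trajectory. It converges to the loads of a CE with weights $\boldsymbol\lambda$.

For the original market this gives both welfare theorems, with mean squared error in place of rate. Recall that $1/(1+\gamma_{ij})$ is the normalized mean squared error of the best linear estimate of the user's symbol.

*Corollary 3:* Suppose each $\boldsymbol A_j$ is symmetric and positive semidefinite and $\sigma_{ij}=\sigma_j$. Let $S=\max_jc_j/\sigma_j$. Consider a CE of the market of [1], with positive budgets and water levels $\nu_i$.

1) The CE minimizes $\sum_i\nu_i^2\sum_j1/(1+\gamma_{ij})$ over all feasible allocations. Conversely, every minimizer of such a sum with positive weights is a CE of that market for some nonnegative budgets.
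2) Its weighted sum rate $\sum_i\nu_i^2u_i$ is within the factor $(1+1/S)\log(1+S)$ of the maximum. In particular, no feasible allocation multiplies every user's rate by more than this factor. Neither statement holds in general with a smaller factor.

*Proof:* By (5), the allocation is a CE of our market with $\theta=1$ and weights proportional to $\nu_i^2$. Here $g$ is linear and $e_{ij}=1-1/(1+\gamma_{ij})$, so Theorem 2 gives both guarantees. For the converse, apply Theorem 2 with a cap larger than every $c_j/\sigma_j$. The cap is then slack, so all prices are positive, all masks are met, and (5) holds. Sharpness is shown in Section V. ∎

The corollary covers the symmetric, weak-interference, equal-noise systems of [1], without a rank assumption. It also applies to the Nash equilibria of iterative water-filling. Such an equilibrium is a CE with unit prices when the masks are its own channel totals. So on these channels it has the same guarantees against every allocation that uses no more power in any channel.

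## IV. Limits of Polynomial-Time Spectrum Management

We now compare the market with a central manager who knows all the coefficients and may run any polynomial-time algorithm. The first result shows that the range $\theta(S+2)\le1$ of exact optimality cannot be enlarged.

*Theorem 4:* Fix rational $\theta,S>0$ with $\theta(S+2)>1$. There is $\delta>0$ such that approximating the maximum sum rate of a $\theta$-reciprocal system with cap $S$ within a factor $1+\delta$ is NP-hard. This holds with one channel, unit weights, equal noise, and symmetric cross-talk satisfying $\sum_{k\ne i}a_{ik}\le\theta$.

The second result shows that the loss outside this range is also unavoidable.

*Theorem 5:*

1) Fix rational $\theta,S>0$ with $L>64$. Approximating $\mathrm{OPT}(\boldsymbol\lambda)$ within a factor $L/64$ is NP-hard for $\theta$-reciprocal systems with one channel and cap $S$.
2) Fix an integer $L_0>16$, and let $\theta$ and $S$ vary with the instance subject to $L\le L_0$. Approximating the maximum sum rate within a factor $L_0/16$ is NP-hard even with a void cap, one channel, unit weights, equal noise, and symmetric cross-talk.

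Note that $1+L\le65\max\{1,L/64\}$. So, unless P = NP, the best polynomial-time approximation ratio for $\theta$-reciprocal systems with cap $S$ is $\Theta(1+L)$, uniformly in both parameters, and the market attains this order.

## V. Numerical Examples

With a cap of $b$ bits, the market is exactly optimal when $\theta\le1/(2^b+1)$. For $b=4$, this includes any number of equal-noise users with all coefficients equal to $1/17$. For $\theta=1$ and caps of 1, 4, and 10 bits, $\kappa$ is about 1.39, 2.96, and 6.94.

To see that Corollary 3 is sharp, take $n$ users and $n$ channels with unit noise, masks $S$, and all coefficients equal to one. With equal budgets, $x_{ij}=S/n$ is a CE. Each user's rate there tends to $S/(1+S)$ as $n\to\infty$. Giving each user her own channel yields $\log(1+S)$.

Local maxima of the sum rate have no comparable guarantee. Take one channel with unit noise and $c=S=k>1$. A central user has cross-talk $1/\sqrt k$ with each of $k$ others, who do not interfere with one another, so $\theta=1$. Give all the power to the central user. The derivative of the sum rate with respect to any other user's power is $1/(1+\sqrt k)-\sqrt k/(1+k)<0$. So this is a strict local maximum, with sum rate $\log(1+k)$. By (5), giving unit power to each of the other users is a CE with unit weights, and its sum rate is $k\log2$. For $k=100$, the two sum rates are 4.6 and 69.3.

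## VI. Conclusions

On reciprocal channels, one price per channel and a locally measured surcharge give a global guarantee at every equilibrium. In terms of the eigenvalue bound and the rate cap, we determined the exact boundary of tractability of DSM, and its approximability up to a constant factor. The results assume reciprocity, masks on total power, and receivers that treat interference as noise. The sharpness of the boundary is proved for capped rates. Individual power limits, non-reciprocal cross-talk, and the best constant in Theorem 5 are not settled here.

## Appendix

*Proof of Theorem 2:* The program (7) separates by channel, so fix one. Let $\mathcal K$ be its convex feasible set and $\Phi(\boldsymbol e)=\sum_i\lambda_ig(e_i)$.

*Part 1.* By Lemma 1, near any of its points $\mathcal K$ is the intersection of the box $[0,\bar e]^n$ with the smooth constraint $\boldsymbol 1^\top\boldsymbol x\le c$. When this constraint is tight, the direction $-\boldsymbol e$ stays in the box and strictly lowers the total power, by (6). Hence the normal cone $\mathcal N_{\mathcal K}(\boldsymbol e)$ consists of the sums of a normal vector of the box and a vector $p(\sigma_it_i^2)_i$, where $p\ge0$, and $p=0$ if the mask is slack.

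As a function of $\gamma_i$, the objective (4) is concave, with derivative

$$(1+\theta\gamma_i)^{-2}\bigl(\lambda_ig'(e_i)-p\sigma_it_i^2\bigr).$$

So all users maximize (4) exactly when $(\lambda_ig'(e_i)-p\sigma_it_i^2)_i$ is a normal vector of the box. A CE price therefore exists exactly when $\nabla\Phi(\boldsymbol e)\in\mathcal N_{\mathcal K}(\boldsymbol e)$. This is the optimality condition of (7).

*Part 2.* Since $h\le g\le\kappa h$, the value of (7) is at least $\mathrm{OPT}(\boldsymbol\lambda)$ and at most $\kappa$ times the weighted sum rate of the CE. If $\theta(S+2)\le1$, then $g=h$ by (2).

If $\theta\ge1/2$, then $h$ is convex with $h'(0)=1$, and $g$ is its chord. So

$$\kappa=h(\bar e)/\bar e=(\theta+1/S)\log(1+S)\le1+\theta\log(1+S)\le1+L.$$

If $\theta<1/2$, put $y=\theta\gamma$, so that $\theta e=y/(1+y)$. The inequalities $y/(1+y)\le\log(1+y)\le y$ give

$$\theta e\le-\log(1-\theta e)\le\theta e\bigl(1+\log(1+y)\bigr).$$

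Since $y\le S$, the concave function $\log(1+(1-\theta)e)+\theta e(1+\log(1+S))$ lies between $h(e)$ and $h(e)+\theta e\log(1+S)$. By concavity and monotonicity of the logarithm,

$$\theta e\le\min\{1,\theta\gamma\}\le\frac{\log(1+\gamma)}{\log(1+1/\theta)}.$$

Thus $g\le(1+L)h$.

*Part 3.* The set $\mathcal K$ is bounded, is given by rational linear matrix inequalities, and contains a cube whose side has polynomial bit length. The function $g$ has slope at most $(1+\theta S)^2$. It can be evaluated to any accuracy by locating its tangent point with bisection. The ellipsoid method [18] therefore solves (7) to accuracy $\epsilon$ in the stated time. The powers follow from the linear system in Lemma 1.

*Part 4.* By the description of $\mathcal N_{\mathcal K}$, a feasible trajectory satisfies (8) almost everywhere exactly when $\dot{\boldsymbol e}\in\nabla\Phi(\boldsymbol e)-\mathcal N_{\mathcal K}(\boldsymbol e)$ almost everywhere. This is the subgradient flow of a closed convex function that attains its minimum. Such a flow has a unique solution [19], which converges to a minimizer [20]. ∎

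*Proof of Theorem 4:* We build a pair of users with exactly two optimal states, and then couple many pairs weakly. All noise levels are one.

Choose a rational $a$ slightly above $1/(S+2)$, so that $a<\min\{\theta,1/S,1/2\}$ and $Q_0:=(1/a-1)^2\ge1+S$. Two users with cross-talk $a$ reach the SINRs $(\gamma_1,\gamma_2)\in[0,S]^2$ with total power

$$P=\frac{\gamma_1+\gamma_2+2a\gamma_1\gamma_2}{1-a^2\gamma_1\gamma_2}=\frac{Q-1-(1-2a)y}{1-a^2y},$$

where $Q=(1+\gamma_1)(1+\gamma_2)$ and $y=\gamma_1\gamma_2$. For fixed $Q$, the derivative $\partial P/\partial y$ has the sign of $Q-Q_0$, and $y$ decreases as the SINRs move apart. So moving them apart strictly saves power if $Q>Q_0$, and equalizing them does not increase the power if $Q\le Q_0$.

Pick $\gamma_0\in(1/a-2,S)$. Set $p=(1-a\gamma_0)^2/(1+\gamma_0)$ and $H=\log Q-pP$. On the diagonal, $H=2\log(1+\gamma)-2p\gamma/(1-a\gamma)$ is maximized at $\gamma_0$, where $Q>Q_0$. Thus no diagonal point maximizes $H$ over the square.

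It follows that every maximizer has $Q>Q_0\ge1+S$. Both of its coordinates are then positive, so the larger one equals $S$. The function $H(S,\cdot)$ is strictly concave. Hence there are exactly two maximizers, $(S,\gamma^*)$ and $(\gamma^*,S)$, with $\gamma^*<S$. Let $H^*$ be the maximum, $R^*$ the sum rate there, and $x_+>x_-$ the two powers.

By [21], there is $\delta_0>0$ for which the following is NP-hard. Given a cubic graph on $q$ vertices and an integer $k\le3q/2$, distinguish whether some cut leaves at most $k$ edges uncut or every cut leaves at least $k+\delta_0q$ edges uncut.

Create one pair for each vertex. For each edge, put cross-talk $\epsilon$ between the two first users and between the two second users. Write $\epsilon\boldsymbol C$ for this added matrix. Here $\epsilon$ is a small rational constant with $a+3\epsilon<\min\{\theta,1/S\}$. All asymptotic notation below refers to $\epsilon\to0$ and is uniform in the graph and the SINRs.

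Each $\boldsymbol\gamma\in[0,S]^{2q}$ is realized by a unique power vector $\boldsymbol x^\epsilon$. Its entries are bounded, and $\|\boldsymbol x^\epsilon-\boldsymbol x^0\|_\infty=O(\epsilon)$, because the power equations are a contraction in the maximum norm. Summing $x_i^\epsilon N_i^0=x_i^0N_i^\epsilon$ over $i$ and using symmetry gives

$$\boldsymbol 1^\top\boldsymbol x^\epsilon=\boldsymbol 1^\top\boldsymbol x^0+\epsilon(\boldsymbol x^0)^\top\boldsymbol C\boldsymbol x^0+O(\epsilon^2q).\tag{9}$$

If every pair is in one of its two optimal states, the states define a cut. If that cut leaves $k'$ edges uncut, then

$$(\boldsymbol x^0)^\top\boldsymbol C\boldsymbol x^0=\psi(k'):=6qx_+x_-+2k'(x_+-x_-)^2.$$

Choose a rational mask $c=q(x_++x_-)+\epsilon\psi(k)+O(\epsilon^2q)$, with the last term large enough to cover the error in (9). Fixed rational approximations of $x_\pm$ suffice for this. If some cut leaves at most $k$ edges uncut, the sum rate $qR^*$ is feasible.

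Now suppose every cut leaves at least $k+\delta_0q$ edges uncut. Take a feasible allocation with SINRs at most $S$. Round the SINR pair $\boldsymbol\gamma_v$ of each vertex $v$ to a nearest maximizer of $H$, at distance $d(\boldsymbol\gamma_v)$. This changes $p(\boldsymbol x^0)^\top\boldsymbol C\boldsymbol x^0$ by at most $K\sum_vd(\boldsymbol\gamma_v)$, for a constant $K$. Add $p(c-\boldsymbol 1^\top\boldsymbol x^\epsilon)\ge0$ to the sum rate and use (9). The sum rate is then at most

$$qR^*+\sum_v\bigl[H(\boldsymbol\gamma_v)-H^*+K\epsilon\,d(\boldsymbol\gamma_v)\bigr]-2p\epsilon\delta_0q(x_+-x_-)^2+O(\epsilon^2q).$$

By compactness, $H-H^*$ is bounded away from zero outside any neighborhood of the maximizers. So the maximum of the bracket over the square is $o(\epsilon)$. For a small fixed $\epsilon$, the sum rate is thus below $qR^*$ by a positive constant times $q$. ∎

*Proof of Theorem 5, part 1:* A *2-to-1 game* is a distribution over edges $(v,r,\pi)$. Here $v$ is a left vertex, $r$ is a right vertex, and $\pi:[2R]\to[R]$ is exactly two-to-one. A labeling satisfies the edge if $\pi(\ell_v)=\ell_r$. The *value* is the largest probability that an edge is satisfied by a labeling. For every $\delta>0$ there is $R$ such that distinguishing value at least $1-\delta$ from value at most $\delta$ is NP-hard [22]–[24]. Below, $o(1)$ refers to $\delta\to0$ with $\theta$ and $S$ fixed.

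Replace each left vertex by $K=\lceil\theta S\rceil$ equally likely copies, which does not change the value. Let $\beta_v$ be the probability of $v$. A *double edge* is obtained by drawing $r$ and then two independent edges $(v,r,\pi)$ and $(v',r,\pi')$ at $r$. Given the first edge, $v'=v$ has probability at most $1/K$.

In each case we construct weights $\boldsymbol\lambda$ and a matrix $\boldsymbol J$, and use the channel of Lemma 6. The copies ensure that $J_{ii}\le\lambda_i/K$.

*Case $\theta\ge1$.* The users are the pairs $(v,\ell)$ with $\ell\in[2R]$, with weights $\beta_v$. Let $J_{(v,\ell),(v',\ell')}$ be one third of the probability that a double edge has ends $v,v'$ and $\pi(\ell)\ne\pi'(\ell')$. For a vector $\boldsymbol z$, define $\boldsymbol y_r\in\mathbb R^R$ by

$$y_r(b)=\mathbb E\Bigl[\sum_{\ell\in\pi^{-1}(b)}z_{v\ell}\Bigm|r\Bigr].$$

Then

$$3\boldsymbol z^\top\boldsymbol J\boldsymbol z=\mathbb E_r\bigl[(\boldsymbol 1^\top\boldsymbol y_r)^2-\|\boldsymbol y_r\|_2^2\bigr].\tag{10}$$

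Since $\pi$ is two-to-one, $\mathbb E_r\|\boldsymbol y_r\|_2^2\le2\sum_i\lambda_iz_i^2$. Together with $J_{ii}\le\lambda_i/3$, this verifies the semidefinite hypothesis of Lemma 6.

If the value is at least $1-\delta$, an optimal labeling gives a set $U=\{(v,\ell_v)\}$ with $\lambda(U)=1$ and $J(U,U)\le\delta$. So $\mathrm{OPT}\ge(1-o(1))\log(1+S)$.

Suppose the value is at most $\delta$. Take an optimal allocation with SINRs $\boldsymbol\gamma\le S\boldsymbol 1$, and put $\boldsymbol z=\boldsymbol\gamma$. Let $\mu_v=\sum_\ell\gamma_{v\ell}$ and $\mu=\sum_v\beta_v\mu_v$. Then $\mathrm{OPT}\le\mu=\mathbb E_r\boldsymbol 1^\top\boldsymbol y_r$.

Label each $r$ by a largest coordinate $\ell_r$ of $\boldsymbol y_r$, and let $s_v=\max_\ell\Pr[\pi(\ell)=\ell_r\mid v]$. The bound on the value gives $\sum_v\beta_vs_v\le\delta$. Using $\min\{\alpha,\alpha'\}\le\sqrt{\alpha\alpha'}$ and the Cauchy–Schwarz inequality,

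$$\mathbb E_r\|\boldsymbol y_r\|_\infty\le\sum_v\beta_v\min\{2S,\mu_vs_v\}\le\sqrt{2S\mu\delta}.$$

Also $\|\boldsymbol y_r\|_2^2\le\frac12\|\boldsymbol y_r\|_1^2+\frac12\|\boldsymbol y_r\|_\infty^2$ and $\|\boldsymbol y_r\|_\infty\le2S$. Hence (10) and Lemma 6 give

$$\mu^2/2-S\sqrt{2S\mu\delta}\le3\boldsymbol\gamma^\top\boldsymbol J\boldsymbol\gamma\le6\mu/\theta.$$

So $\mathrm{OPT}\le13/\theta$ for small $\delta$. Since $\theta\log(1+1/\theta)\ge\log2$, the ratio between the two bounds on OPT exceeds $L/64$.

*Case $\theta<1$.* The users are the pairs $(v,X)$ with $X\subseteq[2R]$. Let $\mathcal D$ be the law of a set that contains each element independently with probability $1/4$. User $(v,X)$ has weight $\beta_v\mathcal D(X)$. Under $\mathcal D$, the image $\pi(X)$ contains each element independently with probability $7/16$.

Draw a double edge. Draw disjoint sets $Y,Y'\subseteq[R]$ by putting each element independently in $Y$, in $Y'$, or in neither, with probabilities $7/16$, $7/16$, and $1/8$. Then draw $X$ and $X'$ independently from $\mathcal D$ conditioned on $\pi(X)=Y$ and $\pi'(X')=Y'$. Let $\boldsymbol J$ be the joint law of $(v,X)$ and $(v',X')$. It is symmetric with row sums $\boldsymbol\lambda$, so the semidefinite hypothesis of Lemma 6 holds by diagonal dominance.

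If the value is at least $1-\delta$, take $U=\{(v,X):\ell_v\in X\}$ for an optimal labeling. Then $\lambda(U)=1/4$. When both edges are satisfied, the two users cannot both lie in $U$, since then $\ell_r\in Y\cap Y'$. So $J(U,U)\le2\delta$ and $\mathrm{OPT}\ge(1/4-o(1))\log(1+S)$.

Suppose the value is at most $\delta$, and take an optimal allocation with SINRs at most $S$. Let $\mu(s)$ be the weight of the users with SINR at least $s$. Apply Lemma 6 to the indicator of this set, and apply Lemma 7. This gives $\mu(s)^9\le2\mu(s)/(\theta s)+o(1)$, and so

$$\mu(s)\le\min\bigl\{1,(4/(\theta s))^{1/8}\bigr\}+o(1),$$

uniformly in $s$. For small $\delta$, therefore,

$$\mathrm{OPT}=\int_0^S\frac{\mu(s)}{1+s}\,ds\le\log(1+4/\theta)+8+o(1)\le15\log(1+1/\theta).$$

The last step uses $\log4+8<14\log2$ and $\theta<1$. The ratio between the two bounds is at least $(1/60-o(1))L>L/64$. ∎

*Proof of Theorem 5, part 2:* It is NP-hard to distinguish graphs on $n$ vertices with an independent set of size at least $n/4$ from those with none larger than $n/L_0$ [22], [24]. Use one user per vertex, unit noise, cross-talk $n^{-2}$ on each edge, and $c=S=n^{L_0}$. The cap is void, $\theta=1/n$ is admissible, and $L\le L_0$.

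In the first case, giving power $n^{L_0-1}$ to each member of the independent set yields a sum rate of at least $\frac14(L_0-1)n\log n$. For the second case, note that the SINRs of two adjacent users have product below $n^4$. So the users with SINR at least $n^2$ are independent, and the sum rate is at most

$$(n/L_0)\log(1+n^{L_0})+n\log(1+n^2)=(3+o(1))\,n\log n$$

as $n\to\infty$. The ratio tends to $(L_0-1)/12>L_0/16$. ∎

It remains to prove the two lemmas used above. We write $\lambda(U)=\sum_{i\in U}\lambda_i$ and $J(U,U)=\sum_{i,k\in U}J_{ik}$.

*Lemma 6:* Let $\boldsymbol\lambda>0$, and let $\boldsymbol J\ge0$ be symmetric with $J_{ii}\le\lambda_i/(\theta S)$. Suppose that replacing the diagonal of $\boldsymbol J$ by $\boldsymbol\lambda$ gives a positive semidefinite matrix. Then the channel with

$$\sigma_i=1/\lambda_i,\qquad a_{ik}=\theta J_{ik}/\lambda_i,\qquad c=2Sn\max_i\sigma_i$$

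is $\theta$-reciprocal and has the following properties.

1) For every set $U$ of users, $\mathrm{OPT}(\boldsymbol\lambda)\ge\bigl(\lambda(U)-2\theta SJ(U,U)\bigr)\log(1+S)$.
2) If an allocation has SINRs $\gamma_i\le S$, and $z_i=0$ whenever $\gamma_i=0$, then $\theta\boldsymbol z^\top\boldsymbol J\boldsymbol z\le2\sum_{i:\gamma_i>0}\lambda_iz_i^2/\gamma_i$.

*Proof:* The matrix $\boldsymbol G$ is $\theta$ times the assumed semidefinite matrix, so the channel is $\theta$-reciprocal.

Give power $c/n$ to each user in $U$. User $i\in U$ reaches the cap if $\theta\sum_{k\in U}J_{ik}\le\lambda_i/(2S)$. The users who fail this test have total weight at most $2\theta SJ(U,U)$. This proves 1).

For 2), use $2z_iz_k\le z_i^2x_k/x_i+z_k^2x_i/x_k$ for users with positive power. Summing over these users gives

$$\theta\sum_{i\ne k}J_{ik}z_iz_k\le\sum_i\frac{\lambda_iz_i^2}{x_i}\sum_{k\ne i}a_{ik}x_k\le\sum_i\frac{\lambda_iz_i^2}{\gamma_i}.$$

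The diagonal terms satisfy $\theta J_{ii}\le\lambda_i/S\le\lambda_i/\gamma_i$. ∎

*Lemma 7:* For every $\epsilon>0$ there is $\delta>0$ with the following property. If the game has value at most $\delta$, then in the construction for $\theta<1$ every set $U$ satisfies $J(U,U)\ge\lambda(U)^9-2\epsilon$.

*Proof:* For a function on a product space, let $\mathrm{Inf}^{\le d}_b$ be the sum of the squared norms of its orthogonal (Efron–Stein) components on sets that contain $b$ and have size at most $d$.

We use Theorem 3.1 of [17]. Let $T$ be a symmetric Markov operator on a finite set, and let $\varrho<1$ be the largest modulus of its nontrivial eigenvalues. For every $\epsilon>0$ there are $d$ and $\tau>0$, independent of $R$, such that every $[0,1]$-valued function $F$ on the $R$-fold product with all $\mathrm{Inf}^{\le d}_b(F)<\tau$ satisfies

$$\langle F,T^{\otimes R}F\rangle\ge\Pr[Z\le z,\ Z'\le z]-\epsilon.$$

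Here $Z,Z'$ are standard normal with correlation $-\varrho$, and $\Pr[Z\le z]=\mathbb EF$. By reverse hypercontractivity [25], this probability is at least $(\mathbb EF)^{2/(1-\varrho)}$.

Split membership in $Y$ into 7 equally likely states and non-membership into 9. Then one coordinate of $(Y,Y')$ becomes a symmetric chain on 16 states with $\varrho=7/9$. Thus small influences imply

$$\mathbb E[F(Y)F(Y')]\ge(\mathbb EF)^9-\epsilon.\tag{11}$$

Let $f_v(X)$ be the indicator of $(v,X)\in U$. Let $F_r(Y)$ be the average, over the edges at $r$, of $\mathbb E[f_v(X)\mid\pi(X)=Y]$. Then

$$J(U,U)=\mathbb E_r\mathbb E[F_r(Y)F_r(Y')],\qquad\lambda(U)=\mathbb E_r\mathbb EF_r.$$

Call $r$ *influential* if $\mathrm{Inf}^{\le d}_{\ell_r}(F_r)\ge\tau$ for some $\ell_r$, and give it that label. Conditioning on $\pi(X)$ is a contraction that acts separately on each block $\pi^{-1}(b)$ and preserves means. So the component on a set $B\subseteq[R]$ comes only from components of $f_v$ on sets $B'$ with $\pi(B')=B$, and these have $|B'|\le2|B|$. By convexity of influences, an influential $r$ satisfies

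$$\tau\le\mathbb E\Bigl[\sum_{\ell\in\pi^{-1}(\ell_r)}\mathrm{Inf}^{\le2d}_\ell(f_v)\Bigm|r\Bigr].$$

The influences $\mathrm{Inf}^{\le2d}_\ell(f_v)$ sum over $\ell$ to at most $2d$. We may therefore give $v$ each label $\ell$ with probability at least $\mathrm{Inf}^{\le2d}_\ell(f_v)/(2d)$. A random edge at an influential $r$ is then satisfied with probability at least $\tau/(2d)$. So the influential vertices have total probability at most $2d\delta/\tau$, which is at most $\epsilon$ for small $\delta$.

Applying (11) to the other vertices and using Jensen's inequality gives

$$J(U,U)\ge\mathbb E_r(\mathbb EF_r)^9-2\epsilon\ge\lambda(U)^9-2\epsilon.\qquad∎$$
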